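# The Cost of a Triple Junction in Hierarchical Bayesian Level Set Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding one continuous function at two levels cannot produce a point where three phases meet. Dunlop, Iglesias and Stuart note this limitation of their hierarchical level set method, and we compute what it costs. The truth is a planar, piecewise smooth, three-phase field with a triple junction, observed with Gaussian noise at $J$ uniformly random sites. The prior is a thresholded stationary Whittle–Matérn field of regularity $\alpha>2$, with a fixed hyperprior satisfying mild conditions. We prove matching upper and lower bounds $J^{-b+o(1)}$ on the area misclassified by a posterior sample. The exponent $b$ is $1/\max(3,\alpha)$ if no parameter is learned, $3/7$ if the length scale is learned, and $\alpha/\max(\alpha+2,2\alpha-1)$ if the thresholds are learned. It is $3/5$ if, in addition, the regularity is learned over a compact subinterval of $(2,\infty)$ around $3$. The learned parameters do not describe the truth. In the second case the inverse length scale diverges like $J^{2/7+o(1)}$, and in the last the regularity converges to $3$.

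## 1. Introduction

### 1.1. Background

Level set inversion describes an unknown piecewise constant field by thresholding a continuous function [15]. Iglesias, Lu and Stuart [12] placed a Gaussian prior on that function and proved that the posterior is well posed. Dunlop, Iglesias and Stuart [9] made the method hierarchical by learning one scalar, the inverse length scale $\tau$ of a Whittle–Matérn prior. Their experiments show a marked gain over a fixed $\tau$. They suggest learning the thresholds and the regularity as further steps.

All these variants share a constraint, recorded in [9, Remark 2.3]. A continuous function cannot pass from the lowest phase to the highest without visiting the middle one, so a triple junction is not representable. The constraint is familiar in geostatistics, and can be removed by using several latent fields [3, 14]. With one field the junction can still be approximated, by inserting a thin layer of the middle phase. The question is how quickly data can thin this layer, and how much each hyperparameter helps.

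Existing theory does not answer this. The closest result is due to Afkham, Knudsen, Rasmussen and Tarvainen [1]. They bound contraction rates from above for a smoothed level set map, assuming that the truth is the image of a Cameron–Martin function. Li and Ghosal [13] obtain rates for priors placed directly on a boundary curve. For Gaussian priors without thresholding, rates are governed by the concentration function [18], and Castillo [7] proved corresponding lower bounds. Agapiou and Wang [2] show that such priors are suboptimal for spatially inhomogeneous truths. We know of no published contraction rate for a level set prior when the truth violates the ordering of the phases.

### 1.2. Key Contributions of the Paper

We work in two dimensions, with $\alpha>2$ and direct noisy observations at random sites. For every piecewise smooth three-phase truth with a triple junction (Assumptions 1), and the hyperpriors (P0)–(P3) of subsection 2.1, the misclassified area is $J^{-b+o(1)}$ with $b$ as follows.

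| Case | Learned | Exponent $b$ | At $\alpha=5$, as in [9] |
|---|---|---|---|
| (P0) | nothing | $1/\max(3,\alpha)$ | $1/5$ |
| (P1) | $\tau$ (the method of [9]) | $3/7$ | $3/7$ |
| (P2) | thresholds, with or without $\tau$ | $\alpha/\max(\alpha+2,2\alpha-1)$ | $5/9$ |
| (P3) | thresholds and $\alpha$, with or without $\tau$ | $3/5$ | not applicable |

For these truths the method of [9] therefore beats the non-hierarchical method by a power of $J$, but no choice of $\alpha>2$ takes it past $3/7$. Learning the thresholds gains another power of $J$. Learning all the parameters reaches $3/5$ and no more. By comparison, least squares recovers polygonal partitions with a bounded number of edges with error $O(J^{-1}\log J)$, since they form a Vapnik–Chervonenkis (VC) class.

There are two main ingredients.

- We estimate from both sides the prior probability of misclassifying area at most $\varepsilon$, with explicit dependence on the hyperparameters (Theorem 3.1).
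- We construct tests for the discontinuous level set map without assuming a lower bound on the gradient of the level set function (Proposition A.1).

The passage from prior mass and tests to posterior statements follows [7, 10, 11].

### 1.3. Structure of the Paper

Section 2 defines the model. Section 3 gives the prior mass estimate and optimizes it over the hyperparameters. Section 4 states the posterior rates, and section 5 concludes. The longer proofs are in the Appendix.

## 2. Construction of the Posterior

We describe the prior in subsection 2.1, the truth and data in subsection 2.2, and the posterior in subsection 2.3.

Throughout, $D=[0,1]^2$ and $\alpha$ lies in a fixed interval $[\alpha_-,\alpha_+]\subset(2,\infty)$. We set
$$\nu=\alpha-1,\qquad \nu_*=\max(2,\nu).$$
Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line.

### 2.1. Prior

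Let $V$ be the centred stationary Gaussian field on $\mathbb R^2$ with spectral density $(\nu/\pi)(1+|k|^2)^{-\alpha}$. It has unit variance and $C^1$ samples. Given $\theta=(\alpha,\tau,c_1,c_2)$ with $\tau>0$ and $c_1<c_2$, put $v(x)=V(\tau x)$ and
$$\kappa=\kappa_1\mathbf 1_{\{v<c_1\}}+\kappa_2\mathbf 1_{\{c_1\le v<c_2\}}+\kappa_3\mathbf 1_{\{v\ge c_2\}}.$$
The values $\kappa_i$ are known and distinct. We write $\mu_0^\theta$ for the law of $v$.

In law, $v=(4\pi\nu)^{1/2}\tau^\nu u$ with $u\sim N(0,(\tau^2I-\Delta)^{-\alpha})$. Fixed thresholds for $v$ are thus the thresholds proportional to $\tau^{1-\alpha}$ that [9] uses for $u$. We take the field on the whole plane to avoid boundary effects. An amplitude parameter would be redundant, since it can be absorbed into $c_1,c_2$.

It is convenient to normalize the thresholds to $\pm1$. Define
$$\bar c=\frac{c_1+c_2}2,\qquad \delta=\frac{c_2-c_1}2,\qquad w=\frac{v-\bar c}{\delta},\qquad A=\frac{\tau^\nu}{\delta}.$$
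The spectral density of $w$ is at most $CA^2|k|^{-2\alpha}$. Its Cameron–Martin space is $H^\alpha(\mathbb R^2)$, with norm
$$\|h\|_\theta^2\asymp\delta^2\tau^2\|h\|_{L^2}^2+A^{-2}|h|_\alpha^2,\qquad |h|_\alpha:=\|(-\Delta)^{\alpha/2}h\|_{L^2}.\tag{1}$$

The joint prior is $\mu_0(dv,d\theta)=\mu_0^\theta(dv)\pi_0(d\theta)$. We consider four kinds of hyperprior $\pi_0$, none depending on the number of observations.

- **(P0)** $\theta$ is fixed.
- **(P1)** $\alpha,c_1,c_2$ are fixed, and $\pi_0(t\le\tau\le2t)\ge e^{-Ct^2}$ for all large $t$.
- **(P2)** $\alpha$ is fixed, and $\tau$ has any law on $(0,\infty)$, possibly a point mass. The pair $(c_1,c_2)$ is independent of $\tau$. It has a density on $\{c_1<c_2\}$ that is bounded away from zero near some point of the diagonal.
- **(P3)** As in (P2), but $\alpha$ is random and independent of the other parameters. Here $\alpha_-<3<\alpha_+$, and $\alpha$ has a density bounded away from zero near $3$.

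The Gaussian hyperpriors of [9], restricted to $\tau>0$, satisfy (P1). Two independent normal variables, sorted, give thresholds satisfying (P2).

### 2.2. Truth and Likelihood

The true field $\kappa^\dagger$ equals $\kappa_i$ on $D\cap D_i^\dagger$, where the phases $D_i^\dagger\subset\mathbb R^2$ satisfy the following.

**Assumptions 1.**

(i) There are finitely many compact embedded arcs, smooth up to their endpoints, which meet only at endpoints. We call the endpoints vertices. Arcs leave a common vertex in distinct directions.

(ii) Each component of the complement of the arcs has a label in $\{1,2,3\}$, and $D_i^\dagger$ is the union of those labelled $i$. The two sides of each arc have different labels. The unbounded component has label $2$.

(iii) At some vertex $x_0$ in the interior of $D$, exactly three arcs meet.

All three phases then meet at $x_0$. We call an arc *forbidden* if it separates phases 1 and 3, and *allowed* otherwise. One of the arcs at $x_0$ is forbidden. The simplest example cuts $D$ into three sectors and gives the exterior label $2$.

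The data are
$$y_j=\kappa^\dagger(q_j)+\gamma^\dagger\xi_j,\qquad j=1,\dots,J,$$
where the observed sites $q_j$ are uniform on $D$, the $\xi_j$ are standard normal, and all are independent. The potential is
$$\Phi(\kappa;y)=\frac1{2\gamma^2}\sum_{j=1}^J|y_j-\kappa(q_j)|^2,\qquad \gamma\ge\gamma^\dagger>0.$$
The case $\gamma=\gamma^\dagger$ is the correctly specified model. We also allow an overestimated noise level.

### 2.3. Posterior

The posterior is defined by
$$\frac{d\mu^y}{d\mu_0}=\frac{e^{\Lambda(\kappa)}}{Z},\qquad \Lambda(\kappa)=\Phi(\kappa^\dagger;y)-\Phi(\kappa;y),\qquad Z=\int e^{\Lambda}\,d\mu_0 .$$
We measure error by the misclassified area
$$\mathcal E=|\{x\in D:\kappa(x)\ne\kappa^\dagger(x)\}|\asymp\|\kappa-\kappa^\dagger\|_{L^2(D)}^2.$$
The posterior *concentrates* on a sequence of sets if their posterior mass tends to one in probability as $J\to\infty$.

## 3. Prior Mass Near a Triple Junction

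Define
$$\Psi_\theta(\varepsilon)=\tau^2+A^{2/\nu}+\frac1{A^2\varepsilon^{\nu_*}}+\frac{\min(\delta,1)^2}{(1+\tau)\varepsilon^2}.\tag{2}$$
The following theorem is proved in the Appendix.

**Theorem 3.1.** *Let Assumptions 1 hold. There are $\varepsilon_0,c,C>0$, depending only on the truth and $\alpha_\pm$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) For every $\theta$,*
$$\mu_0^\theta(\mathcal E\le\varepsilon)\le C\exp(-c\Psi_\theta(\varepsilon)).$$

*(ii) For each $B\ge1$ there is $C_B$ such that, whenever $\tau\ge1/B$ and $|c_1|,|c_2|\le B$,*
$$\mu_0^\theta(\mathcal E\le\varepsilon)\ge\exp(-C_BL^4\Psi_\theta(\varepsilon)),\qquad L=\min\{\log(1/\varepsilon),|\alpha-3|^{-1}\}.$$

**Remark 3.2.** Each term of (2) has a geometric source. The first pays for the correct phase in about $\tau^2$ correlation cells. The second pays for staying between the thresholds on phase 2. The third pays for being steep on the forbidden arc while remaining bounded on the adjacent wedge of phase 2. The fourth pays for a slope of order $1/\varepsilon$ in the roughly $\tau$ cells along that arc. ∎

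Set $a=\nu_*$, $4/3$, $\nu_*/\alpha$ and $2/3$ in cases (P0), (P1), (P2) and (P3) respectively. The exponent in the table of subsection 1.2 is $b=1/(1+a)$. We call (P1), and (P0) or (P2) with $\alpha\ne3$, the *noncritical* cases.

**Corollary 3.3.** *Under Assumptions 1 and any of (P0)–(P3), for small $\varepsilon$,*
$$\exp\big(-C\varepsilon^{-a}\log^4(1/\varepsilon)\big)\le\mu_0(\mathcal E\le\varepsilon)\le C\exp(-c\varepsilon^{-a}).$$
*In the noncritical cases the logarithm can be omitted.*

*Proof.* In each case we check that $\Psi_\theta\gtrsim\varepsilon^{-a}$ on the support of $\pi_0$, and that $\Psi_\theta\lesssim\varepsilon^{-a}$ on a set of mass at least $\exp(-C\varepsilon^{-a})$ where Theorem 3.1(ii) applies. Case (P0) is immediate.

In case (P1),
$$\Psi_\theta(\varepsilon)\asymp\tau^2+\tau^{-2\nu}\varepsilon^{-\nu_*}+(1+\tau)^{-1}\varepsilon^{-2}.\tag{3}$$
The outer terms have sum $\gtrsim\varepsilon^{-4/3}$. For $\tau\in[\varepsilon^{-2/3},2\varepsilon^{-2/3}]$ all three terms are $\lesssim\varepsilon^{-4/3}$, and this interval has the required mass.

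For every $\theta$, putting $X=A^{2/\nu}$ gives
$$\Psi_\theta(\varepsilon)\ge X+X^{-\nu}\varepsilon^{-\nu_*}\ge\varepsilon^{-\nu_*/\alpha},\qquad \frac{\nu_*}{\alpha}\ge\frac23+c|\alpha-3|.\tag{4}$$
In case (P2), take $\tau\in[1/B,B]$, $|c_i|\le B$ and $\delta\in[t,2t]$, where $t=\varepsilon^{\nu\nu_*/(2\alpha)}$ and $B$ is large. This set has mass $\gtrsim t$, and $\Psi_\theta\asymp\varepsilon^{-\nu_*/\alpha}$ on it.

In case (P3), take $t=\varepsilon^{2/3}$ and also require $|\alpha-3|\le1/\log(1/\varepsilon)$. The mass is $\gtrsim t/\log(1/\varepsilon)$, and $\Psi_\theta\asymp\varepsilon^{-2/3}$. ∎

By (4), the bound $\mu_0(\mathcal E\le\varepsilon)\le C\exp(-c\varepsilon^{-2/3})$ holds for *every* hyperprior with $\alpha\in[\alpha_-,\alpha_+]$.

## 4. Posterior Contraction

We can now state the main result. Its proof is in the Appendix.

**Theorem 4.1.** *Let Assumptions 1 hold, let $\gamma\ge\gamma^\dagger>0$, and let $\pi_0$ satisfy one of (P0)–(P3). There is $C$ such that, with $M_J=\exp(C\sqrt{\log J})$, the posterior concentrates on the following sets:*

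*(i) $M_J^{-1}J^{-b}\le\mathcal E\le M_JJ^{-b}$;*

*(ii) in case (P1), $M_J^{-1}J^{2/7}\le\tau\le M_JJ^{2/7}$;*

*(iii) in case (P3), $|\alpha-3|\le C/\sqrt{\log J}$.*

*In the noncritical cases, the lower bound in (i) holds with a constant in place of $M_J$. If moreover $\gamma>\gamma^\dagger$, so do all the bounds in (i) and (ii).*

**Remark 4.2.**

(a) In [9] the posterior on $\tau$ is read as detecting an intrinsic length scale of the truth. Part (ii) shows that this reading fails at a triple junction: the truth is fixed, while the learned length scale tends to zero. Likewise, the limit in (iii) is the same for every truth satisfying Assumptions 1.

(b) For every $\alpha>2$,
$$\frac1{\max(3,\alpha)}<\frac37<\frac12<\frac{\alpha}{\max(\alpha+2,2\alpha-1)}\le\frac35 .$$
So learning the thresholds with $\tau$ fixed is strictly better here than learning $\tau$ with the thresholds fixed.

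(c) The lower bound in (i) uses only Steps 1 and 2 of the proof. It therefore also holds for data $y=S(\kappa^\dagger)+\eta$, with known noise law $N(0,\Gamma)$, whenever $|S(\kappa)-S(\kappa^\dagger)|_\Gamma^2\lesssim J\mathcal E$. For smoothing forward maps it need not be sharp. ∎

## 5. Conclusions

For direct observations of a planar field with a triple junction, we have found the exact contraction exponent of the method of [9], and of its extensions to unknown thresholds and regularity. The results favour learning the thresholds. Doing so leaves the Gaussian prior on $u$ unchanged, and so preserves the equivalence of measures on which the sampler of [9] rests. Learning $\alpha$ calls for other samplers, such as the non-centred ones of [8].

We have not treated $\alpha\le2$, hyperparameters tuned to $J$, non-stationary priors or several level set functions. We also do not know whether $M_J$ can be replaced by a constant in the upper bound when $\gamma=\gamma^\dagger$.

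## Appendix A

Fix an integer $n>\alpha_+$, and let $\mathcal P$ be the polynomials on $\mathbb R^2$ of degree less than $n$. For a square $Q$ of side $r$, define the seminorm
$$N_Q(g)=\min_{p\in\mathcal P}\sup_Q\big(|g-p|+r|\nabla(g-p)|\big).$$

We use three standard facts about a centred Gaussian element $z$ with Cameron–Martin norm $\|\cdot\|$; see [4, 16].

- **(G1)** If $|G(x+h)-G(x)|\le l\|h\|$ for all $x,h$, then $\mathbb P(G(z)\ge\mathbb EG(z)+t)\le e^{-t^2/(2l^2)}$. We call $l$ the Lipschitz constant of $G$.
- **(G2)** If $U$ is a symmetric Borel set, then $\mathbb P(z\in U+h)\ge e^{-\|h\|^2/2}\mathbb P(z\in U)$.
- **(G3)** For countably many centred jointly Gaussian variables, $\mathbb P(|X_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.

We also use the Remez inequality [6]: if $E\subset Q$ and $|E|\ge c|Q|$, then $\sup_Q|p|\le C\sup_E|p|$ for $p\in\mathcal P$, with $C$ depending on $c$ and $n$. Two further Gaussian estimates, Propositions A.2 and A.3, are proved in subsection A.2.

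### A.1. Proof of Theorems

**Proof of Theorem 3.1(i).** It suffices to prove the bound for each term of (2) separately. Fix discs $B_i$ whose concentric doubles lie in $D\cap D_i^\dagger$.

*Step 1: the term $\tau^2$.* One of the three threshold intervals, say the $i$th interval $I_i$, has standard normal probability at most $1/3$. Put $\phi(t)=(1-5\operatorname{dist}(t,I_i))_+$, and let $G$ be the average of $\phi(v)$ over $B_i$. Then $\mathbb EG\le1/2$. By (1), the Lipschitz constant of $G$ is $\lesssim1/\tau$. On $\{\mathcal E\le\varepsilon\}$ we have $G\ge1-\varepsilon/|B_i|\ge3/4$. Hence (G1) gives the bound $e^{-c\tau^2}$.

*Step 2: the term $A^{2/\nu}$.* Put $\rho=MA^{-1/\nu}$, for a large constant $M$ chosen below. If $\tau\rho>1$, then $A^{2/\nu}<M^2\tau^2$ and Step 1 suffices. If $n\rho$ exceeds the radius of $B_2$, then $A$ is bounded and there is nothing to prove. Assume that neither happens.

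Let $W(x)$ be the $n$th forward difference of $w$ at $x$ with step $(\rho,0)$. It is centred Gaussian, with variance
$$\frac{\nu}{\pi\delta^2}\int|e^{i\tau\rho k_1}-1|^{2n}(1+|k|^2)^{-\alpha}\,dk\gtrsim\frac{(\tau\rho)^{2\nu}}{\delta^2}=M^{2\nu}.$$
The inequality follows by restricting the integral to $\tau\rho k\in[1,2]^2$.

Let $G$ be the average over $B_2$ of $(1-\operatorname{dist}(W,[-2^n,2^n]))_+$, and fix $M$ so large that $\mathbb EG\le1/2$. By Plancherel's theorem, the $n$th difference of a function $h$ has $L^2$ norm $\lesssim\rho^\alpha|h|_\alpha$. So the Lipschitz constant of $G$ is $\lesssim A\rho^\alpha\lesssim\rho$.

If $x\in B_2$ and all $n+1$ points in the difference are correctly classified, then $|W(x)|\le2^n$. Thus $G\ge1-(n+1)\varepsilon/|B_2|\ge3/4$ on $\{\mathcal E\le\varepsilon\}$. Now (G1) gives $\exp(-c\rho^{-2})$, as required.

*Step 3: steepness on the forbidden arc.* Let $Q_r$ be the square of side $r$ centred at $x_0$. Choose $r_*,a_0>0$ such that $Q_{r_*}\subset D$ and $|Q_r\cap D_i^\dagger|\ge a_0r^2$ for all $i$ and all $r\le r_*$. Fix a closed piece $\Sigma_0$ of the forbidden arc that lies in the interior of $Q_{r_*}$ and contains no vertex.

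Suppose $\mathcal E\le\varepsilon$, and use normal coordinates in a fixed thin neighbourhood of $\Sigma_0$. By Fubini's theorem and Markov's inequality, for at least half of the points $x\in\Sigma_0$, measured by length, the normal segment through $x$ has misclassified length at most $C\varepsilon$. Such a segment contains a point with $w<-1$ and a point with $w\ge1$, both within $2C\varepsilon$ of $x$. Hence
$$\sup_{|x'-x|\le C\varepsilon}|\nabla w(x')|\ge c/\varepsilon\quad\text{for at least half of the points }x\in\Sigma_0.\tag{5}$$

*Step 4: the term $A^{-2}\varepsilon^{-\nu_*}$.* Suppose $\mathcal E\le\varepsilon$. Put $r'=(2\varepsilon/a_0)^{1/2}$ and let $r'\le r\le r_*$. Then $|w|\le1$ on a subset of $Q_r$ of area at least $a_0r^2/2$. On that subset, the polynomial $p$ attaining $N_{Q_r}(w)$ satisfies $|p|\le1+N_{Q_r}(w)$. The Remez inequality and equivalence of norms on $\mathcal P$ give a constant $C_1\ge1$ such that
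$$\sup_{Q_r}|\nabla w|\le C_1\,\frac{1+N_{Q_r}(w)}{r}.\tag{6}$$

The square $Q_{r'}$ contains correctly classified points of phases 1 and 3, so $\sup_{Q_{r'}}|\nabla w|\ge1/r'$. Taking $r=2C_1r'\asymp\sqrt\varepsilon$ in (6) gives $N_{Q_r}(w)\ge1$. By Proposition A.2, this has probability at most $C\exp(-cA^{-2}\varepsilon^{-\nu})$.

Taking instead $r=r_*$ and using (5) gives $N_{Q_{r_*}}(w)\ge c/\varepsilon$. This has probability at most $C\exp(-cA^{-2}\varepsilon^{-2})$.

*Step 5: the last term.* If $\tau<1$, this term is at most $A^{-2}\varepsilon^{-2}$. If $\tau\ge1$ and $\min(\delta,1)\le C_2\tau\varepsilon$, it is at most $C_2^2\tau^2$. We may therefore assume that $\tau\ge1$ and $\min(\delta,1)>C_2\tau\varepsilon$, with $C_2$ a large constant.

Tile the plane by squares of side $1/\tau$. Let $\mathcal Q$ consist of the $O(\tau)$ tiles within distance $1/\tau$ of $\Sigma_0$, and put
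$$G^2=\sum_{Q\in\mathcal Q}\sup_Q|\nabla w|^2.$$
Rescaling (12) below shows that $\mathbb EG\lesssim\tau^{3/2}/\delta$ and that the Lipschitz constant of $G$ is $\lesssim\tau/\delta$.

The part of $\Sigma_0$ within distance $1/\tau$ of any one tile has length $O(1/\tau)$. By (5), on $\{\mathcal E\le\varepsilon\}$ at least $c\tau$ tiles of $\mathcal Q$ therefore contain a point with $|\nabla w|\ge c/\varepsilon$. So $G\ge c\tau^{1/2}/\varepsilon$, which exceeds $2\mathbb EG$ when $C_2$ is large. Now (G1) gives $\exp(-c\delta^2/(\tau\varepsilon^2))$. ∎

**Proof of Theorem 3.1(ii).** Constants may now depend on $B$. Write $\Psi=\Psi_\theta(\varepsilon)$ and
$$\rho=A^{-1/\nu}=\delta^{1/\nu}/\tau\le B/\tau\le B^2.$$
We construct a function $h$ and a symmetric set $U$ such that $w\in h+U$ implies $\mathcal E\lesssim\varepsilon$. This suffices, because replacing $\varepsilon$ by $\varepsilon/C$ changes $L^4\Psi$ by a bounded factor.

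*Step 1: local scales.* Away from the vertices $x_k$, define
$$R(x)=\Big(1+\sum_k|x-x_k|^{-1}\Big)^{-1},\qquad \ell_\lambda=b_0(\lambda^{-1}+R^{-1})^{-1}\asymp\min(\lambda,R).$$
The function $R$ is 1-Lipschitz and comparable to the smaller of $1$ and the distance to the vertices. Moreover $|\nabla^kR|\lesssim R^{1-k}$ and $|\nabla^k\ell_\lambda|\lesssim\ell_\lambda R^{-k}$ for $k\le n$.

By Assumptions 1 we can fix $b_0\in(0,1/2)$ so small that the tubes $\{x:\operatorname{dist}(x,\Sigma)<b_0R(x)\}$ around the arcs $\Sigma$ are disjoint. For small $b_0$, the signed distance $s$ to $\Sigma$ is also smooth on its tube, with bounded derivatives, and its sign determines the phase there. We take $s>0$ on the side with the larger label.

*Step 2: the function $h$.* Fix a smooth, odd, nondecreasing $\psi$ with $\psi(t)\ge t$ on $[0,1/2]$ and $\psi=1$ on $[1/2,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$.

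Outside the tubes, let $g$ equal $-2,0,2$ on phases $1,2,3$. In a tube whose sides have values $g_-<g_+$, let
$$g=\frac{g_++g_-}2+\frac{g_+-g_-}2\,\psi(s/\ell_\rho).$$

Next we steepen $g$ across the forbidden arcs. The width of the spurious layer will be of order
$$\omega=\varepsilon\big(1+I^{-1}R^{-\nu/2}\big),\qquad\text{where }I=\int_{\sqrt\varepsilon}^1t^{-\nu/2}\,dt.$$
Direct integration gives $1\lesssim I\lesssim L\max(1,\varepsilon^{(2-\nu)/4})$, and so
$$I^4\varepsilon^{-2}\lesssim L^4\varepsilon^{-\nu_*}.\tag{7}$$
Let $f=(s/\omega)\chi(s/\ell_{B/\tau})$ in the forbidden tubes, and $f=0$ elsewhere. Finally, set
$$h=\tilde g+\tilde f,\qquad (\tilde g,\tilde f)=\big(1-\chi(R/\sqrt\varepsilon)\big)(g,f).$$
These functions are smooth and supported in a fixed bounded set. For $k\le n$,
$$|\nabla^k\tilde g|\lesssim\ell_\rho^{-k},\qquad|\nabla^k\tilde f|\lesssim\omega^{-1}\ell_{B/\tau}^{1-k}.$$

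*Step 3: the norm of $h$.* Suppose that $|\nabla^k\phi|\lesssim m\lambda^{-k}$ for $k\le n$, and that the support of $\phi$ has area $O(S)$. Interpolation between $L^2$ and $\dot H^n$ then gives $|\phi|_\alpha\lesssim m\lambda^{-\alpha}S^{1/2}$. We apply this after a smooth dyadic partition in $R$.

For $\tilde g$, the piece on $\{R\gtrsim\rho\}$ contributes $O(\rho^{-\alpha})$. A piece on $\{R\asymp r\}$, with $\sqrt\varepsilon\lesssim r\lesssim\rho$, contributes $O(r^{-\nu})$. Hence
$$\|\tilde g\|_{L^2}\lesssim1,\qquad|\tilde g|_\alpha\lesssim\rho^{-\alpha}+\varepsilon^{-\nu/2}.$$

The function $\tilde f$ is $O(1/(\tau\varepsilon))$, and its support has area $O(1/\tau)$. Its piece on $\{R\gtrsim1/\tau\}$ therefore contributes $O(\tau^{\nu-1/2}/\varepsilon)$. On $\{R\asymp r\}$, with $\sqrt\varepsilon\lesssim r\lesssim1/\tau$, we have $1/\omega\lesssim Ir^{\nu/2}/\varepsilon$, so that piece contributes $O(Ir^{1-\nu/2}/\varepsilon)$. The dyadic sum of $r^{1-\nu/2}$ is $O(I)$. Hence
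$$\|\tilde f\|_{L^2}^2\lesssim\tau^{-3}\varepsilon^{-2},\qquad|\tilde f|_\alpha\lesssim(\tau^{\nu-1/2}+I^2)/\varepsilon.$$

Since $A^{-2}\rho^{-2\alpha}=A^{2/\nu}$, (1) and (7) give
$$\|h\|_\theta^2\lesssim\tau^2+A^{2/\nu}+L^4A^{-2}\varepsilon^{-\nu_*}+\frac{\delta^2}{\tau\varepsilon^2}\lesssim L^4\Psi.\tag{8}$$

*Step 4: admissible perturbations.* Fix a square $D'$ containing $D$ and the tubes. Let $U$ be the set of $C^1$ functions $z$ such that
$$|z|+\rho|\nabla z|\le\tfrac14\ \text{ on }D',\qquad|z|\le\varepsilon/\rho\ \text{ on the arcs}.$$
Suppose $w=h+z$ with $z\in U$. The set $\{R<\sqrt\varepsilon\}$ has area $O(\varepsilon)$. At any other point $x\in D$ we have $h=g+f$, and there are three cases.

- If $x$ lies in none of the strips $\{|s|<\ell_\rho/2\}$, then $g(x)$ is the value assigned to its phase, and $f(x)$ is zero or has the sign of $g(x)$. So $x$ is correctly classified.
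- If $x$ lies in the strip of an allowed arc, then $w$ minus the relevant threshold equals $\psi(s/\ell_\rho)+z$. Here $|\psi|\ge|s|/\rho$ and $|z|\le(\varepsilon+|s|/4)/\rho$. Also $|\psi+z|<2$, so the other threshold is not crossed. So $x$ is correctly classified if $|s|\ge2\varepsilon$.
- If $x$ lies in the strip of a forbidden arc, then $h$ has the sign of $s$ and $|h|\ge|s|/\omega$. So $x$ is correctly classified if $|s|\ge2\omega$.

Across a tube, $R$ varies by a bounded factor. Along an arc, it is comparable to the arc length to the nearer endpoint. Therefore
$$\mathcal E\lesssim\varepsilon+\varepsilon I^{-1}\int_{c\sqrt\varepsilon}^{C}t^{-\nu/2}\,dt\lesssim\varepsilon.$$

*Step 5: the probability.* Put $\lambda=\rho\min(1,\varepsilon/\rho)^{1/\nu}$, so that $A\lambda^\nu\le\varepsilon/\rho$. Apply Proposition A.3 to $D'$ at scale $\rho$, and to the arcs at scale $\lambda$. By (G3),
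$$-\log\mathbb P(v/\delta\in U)\lesssim\rho^{-2}+\lambda^{-1}\lesssim A^{2/\nu}+(A\rho/\varepsilon)^{1/\nu}.$$
From (2) we have $A\le\Psi^{\nu/2}$ and $1/\varepsilon\le A\Psi^{1/2}$. Thus $A\rho/\varepsilon\le A^{2-1/\nu}\Psi^{1/2}\le\Psi^\nu$, and the right side above is $O(\Psi)$.

Let $\zeta$ be a fixed smooth, compactly supported function equal to $1$ near $D'$. Then $w\in h+U$ exactly when $v/\delta\in h+(\bar c/\delta)\zeta+U$. By (1), $\|(\bar c/\delta)\zeta\|_\theta^2\lesssim\tau^2+\tau^{-2\nu}\lesssim\Psi$. The result follows from (8) and (G2). ∎

**Proof of Theorem 4.1.** Put $\varepsilon_J=J^{-b}$ in the noncritical cases, and $\varepsilon_J=J^{-b}\log^4J$ otherwise. Let $K=J\varepsilon_J$. Since $ab=1-b$, Corollary 3.3 gives $\mu_0(\mathcal E\le\varepsilon_J)\ge e^{-CK}$. Expectations below are over the data.

*Step 1: the normalization constant.* With $d_j=(\kappa-\kappa^\dagger)(q_j)$,
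$$\Lambda=\gamma^{-2}\sum_j\big(\gamma^\dagger\xi_jd_j-d_j^2/2\big),\qquad\mathbb E[e^\Lambda\mid q]=\exp\Big(-\frac{\gamma^2-(\gamma^\dagger)^2}{2\gamma^4}\sum_jd_j^2\Big)\le1.\tag{9}$$
Average $\Lambda$ over the prior conditioned on $\{\mathcal E\le\varepsilon_J\}$. The result has mean at least $-CK$ and variance at most $CK$. By the inequalities of Jensen and Chebyshev, there is $C_0$ such that $Z\ge e^{-C_0K}$ with probability tending to one.

It follows that sets $F_J$ have vanishing posterior mass whenever
$$\mathbb E\Big[\mathbf 1_{\Omega_J}\int_{F_J}e^\Lambda\,d\mu_0\Big]=o(e^{-C_0K})\tag{10}$$
for some data events $\Omega_J$ whose probability tends to one. By (9), it is enough that $\mu_0(F_J)=o(e^{-C_0K})$.

*Step 2: the lower bound in (i).* By Corollary 3.3, the set $\{\mathcal E\le(MK)^{-1/a}\}$ has prior mass at most $Ce^{-cMK}$. For a large constant $M$, Step 1 excludes it. Finally, $K^{-1/a}$ equals $J^{-b}$ in the noncritical cases and $J^{-b}(\log J)^{-4/a}$ otherwise.

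*Step 3: the upper bound when $\gamma>\gamma^\dagger$.* Each site is misclassified with probability $\mathcal E$, so (9) gives $\mathbb Ee^\Lambda\le(1-c\mathcal E)^J$. Hence (10) holds for $\{\mathcal E>M\varepsilon_J\}$ when $M$ is large.

*Step 4: the upper bound when $\gamma=\gamma^\dagger$.* Now $e^\Lambda$ is a likelihood ratio, so $\mathbb E[\mathbf 1_\Omega e^{\Lambda(\kappa)}]$ is the probability of $\Omega$ for data generated by $\kappa$. Let
$$Y_j=\mathbf 1\{|y_j-\kappa^\dagger(q_j)|>\gamma\}.$$
Given the sites, these variables are independent. Under $\kappa$, their mean is a constant $m_0$ where $d_j=0$, and at least $m_0+2\beta$ where $d_j\ne0$, for a constant $\beta>0$.

First take $\Omega_J=\{J^{-1}\sum_jY_j\le m_0+\beta\varepsilon_0\}$. Its probability tends to one under the truth. By Hoeffding's inequality, it is at most $e^{-cJ}$ under any $\kappa$ with $\mathcal E>\varepsilon_0$. Since $K=o(J)$, this excludes $\{\mathcal E>\varepsilon_0\}$. Theorem 3.1(i) then excludes $\{\mathcal E\le\varepsilon_0,\ \tau^2>C_3K\}$ for a large constant $C_3$.

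Let $T$ be the least power of two with $T\ge\exp(150\sqrt{\log J})$. It remains to exclude
$$F_J=\{\mathcal E>T^5\varepsilon_J,\ \tau^2\le C_3K\}.$$
Given the sites, let $\mathcal S$ be the family of index sets
$$\Big\{j:q_j\in D_i^\dagger\cap\bigcup_{l\le KT^3}\big(Q_l\cap\{p_l>0\}\big)\Big\},$$
where $i\in\{1,2,3\}$, $p_l\in\mathcal P$, and the $Q_l\subset D$ are dyadic squares of side at least $1/J$. The sets $\{p>0\}$ have VC dimension at most $\dim\mathcal P$. Sauer's lemma therefore gives $\log|\mathcal S|\lesssim KT^3\log J$.

Call the design *regular* if no dyadic square of side at most $J^{-1/2}$ contains more than $\log J$ sites. Let $\Omega_J$ now be the event that the design is regular and
$$\frac1{|S|}\sum_{j\in S}Y_j\le m_0+\beta\qquad\text{for all }S\in\mathcal S\text{ with }|S|\ge KT^4.$$
Binomial tail bounds and a union bound show that its probability tends to one.

We split the left side of (10) into three parts.

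- Fewer than $KT^5/2$ sites are misclassified. By (9) and Chernoff's bound, this part is at most $e^{-KT^5/8}$.
- The conclusion of Proposition A.1 below fails. By (9), this part is at most $e^{-K\sqrt{\log J}}$.
- Otherwise, for large $J$, all the sites of some $S\in\mathcal S$ with $|S|\ge KT^4$ are misclassified. This set depends only on $w$ and the design. By Hoeffding's inequality under $\kappa$, this part is at most $e^{-2\beta^2KT^4}$.

Each part is $o(e^{-C_0K})$. This completes the proof of (i).

*Step 5: the hyperparameters.* Let $\bar\varepsilon=mJ^{-b}$ be the upper bound just proved. Here $m\le e^{C\sqrt{\log J}}$, and $m$ is constant in the noncritical cases with $\gamma>\gamma^\dagger$. By Theorem 3.1(i) and Step 1, the posterior concentrates on
$$\{\Psi_\theta(\bar\varepsilon)\le CK\}.\tag{11}$$
In case (P1) we have $K=J^{4/7}$. Then (3) and (11) give $\tau\lesssim J^{2/7}$ and $1+\tau\gtrsim m^{-2}J^{2/7}$, which proves (ii).

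In case (P3) we have $K=J^{2/5}\log^4J$. Taking logarithms in (4) and (11) gives $|\alpha-3|\log J\lesssim\sqrt{\log J}$, which proves (iii). ∎

The next proposition says that a large set of errors contains a large subset with a short description.

**Proposition A.1.** *Let $K,T,C_3$ and $\mathcal S$ be as above. Let $J$ be large, the design regular, and $\tau^2\le C_3K$. With $\mu_0^\theta$-probability at least $1-e^{-K\sqrt{\log J}}$, the set $E$ of misclassified indices contains some $S\in\mathcal S$ with $|S|\ge|E|/8-KT^2$.*

*Proof.* There are four kinds of error: $w\ge-1$ on $D_1^\dagger$, $w\ge1$ on $D_2^\dagger$, $w<-1$ on $D_2^\dagger$, and $w<1$ on $D_3^\dagger$. We treat a set
$$E'=\{j:q_j\in D_i^\dagger,\ w(q_j)\ge t\}.$$
The other two kinds follow on replacing $w$ by $-w$, since ties have probability zero.

We use dyadic partitions of $D$. Level $0$ has the smallest dyadic side that is at least $K^{-1/2}$, and so has at most $K$ squares. The side halves at each level, and we stop when it is first at most $J^{-1/2}$. There are at most $\log J$ levels.

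For a square $Q$ of side $r$, put
$$\eta=Ar^\nu T^{-1/2},\qquad n_Q(t')=\#\{j:q_j\in Q\cap D_i^\dagger,\ w(q_j)\ge t'\}.$$
Call $Q$ *rough* if one of its $T^2$ dyadic subsquares $Q'$ of side $r/T$ has $N_{Q'}(w)>\eta/3$. Call it *marginal* if $n_Q(t+\eta)<n_Q(t)/2$. Call it *bad* if it is rough or marginal.

*Step 1: any $M$ given squares of one level are all bad with probability at most $T^{-M/30}$.*

We have $\eta\ge T^{1/2}A(r/T)^\nu$. Proposition A.2 and a union bound over the subsquares show that $M$ given squares are all rough with probability at most $(T^2e^{-cT})^M$.

Next take $M$ squares whose closures are disjoint. Let $\phi_Q$ be rescaled copies of one smooth bump, equal to $1$ on $Q$ and supported inside its concentric double. Their supports are disjoint and $\tau r\lesssim1$. So (1) and interpolation give
$$\Big\|\sum_Qa_Q\phi_Q\Big\|_\theta^2\lesssim(Ar^\nu)^{-2}\sum_Qa_Q^2.$$
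By duality, the covariance of $w$ dominates $\sigma^2\sum_Q\phi_Q\otimes\phi_Q$, where $\sigma=cAr^\nu$. At the sites we may thus write
$$w=w'+\sigma\sum_Q\xi_Q\phi_Q,$$
where the $\xi_Q$ are independent standard normal variables, independent of $w'$.

If $Q$ is marginal, some power of two $k\le J$ satisfies $n_Q(t+\eta)<k\le n_Q(t)$. The $k$th largest value of $w$ at the sites in $Q\cap D_i^\dagger$ then lies in $[t,t+\eta)$. Given $w'$, this confines $\xi_Q$ to $O(\log J)$ intervals of length $\eta/\sigma$. So all $M$ squares are marginal with probability at most $(CT^{-1/2}\log J)^M$.

Both bounds are at most $T^{-M/3}$ for large $J$. Among any $M$ squares of one level, at least $M/4$ have the same coordinate parities, and hence disjoint closures. If all of these are bad, at least half are bad for the same reason. The probability is therefore at most $2^{M+1}T^{-M/24}\le T^{-M/30}$.

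*Step 2: few squares need subdivision.* Declare all squares of level $0$ active. At later levels, declare the children of active bad squares active. Let $b_l$ be the number of active bad squares at level $l$, and put $\lambda=(\log J)^{-1/2}$.

Suppose $l$ is the first level with $b_l>Ke^{\lambda l}$, and let $M=\lceil Ke^{\lambda l}\rceil$. The number of active squares up to level $l$ is at most
$$K+4\sum_{l'<l}Ke^{\lambda l'}\le5M/\lambda.$$
Listing their statuses in breadth-first order determines the active bad squares at level $l$. So there are at most $2^{5M/\lambda}$ possibilities for that collection, each containing at least $M$ squares. By Step 1, the event has probability at most
$$\big(2^{5/\lambda}T^{-1/30}\big)^M\le\exp\big(-\tfrac32K\sqrt{\log J}\big).$$
Sum over the levels and the four kinds of error. With the stated probability, $b_l\le Ke^{\sqrt{\log J}}$ for every level and every kind. For each kind there are then at most $KT$ active squares.

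*Step 3: the set $S$.* The active squares that are not bad, together with the active bad squares of the last level, partition $D$. By regularity, the latter contain at most $KT\log J$ sites.

Let $Q$ be active and not bad. On each of its $T^2$ subsquares choose $p\in\mathcal P$ with $|w-p|\le\eta/3$, and keep the sites of $D_i^\dagger$ at which $p>t+\eta/2$. Every kept site belongs to $E'$, and every site of $Q\cap D_i^\dagger$ with $w\ge t+\eta$ is kept. Since $Q$ is not marginal, at least half of the sites of $E'$ in $Q$ are kept.

The kept indices form a set $S\in\mathcal S$ with $|S|\ge(|E'|-KT\log J)/2$. One of the four kinds has $|E'|\ge|E|/4$, and the claim follows. ∎

### A.2. Estimates for Whittle–Matérn Fields

For the squares $Q$ of a unit grid we have, uniformly in $\alpha\in[\alpha_-,\alpha_+]$,
$$\sum_Q\|h\|_{C^1(Q)}^2\lesssim\|h\|_{H^\alpha}^2,\qquad\mathbb E\|X\|_{C^1(Q)}^2\lesssim1.\tag{12}$$
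Here $X$ is any centred stationary Gaussian field with spectral density $\lesssim(1+|k|^2)^{-\alpha}$. The first bound is the localized Sobolev embedding of $H^{\alpha_-}$ in $C^1$. The second follows from Dudley's entropy bound, because $X$ and $\nabla X$ have bounded variances and are uniformly Hölder continuous in mean square.

**Proposition A.2.** *For every $\theta$ and every square $Q$ of side $r$, we have $\mathbb EN_Q(w)^2\lesssim A^2r^{2\nu}$. For distinct squares $Q_1,\dots,Q_M$ of a grid of side $r$, and $t\ge0$,*
$$\mu_0^\theta\Big(\Big(\sum_lN_{Q_l}(w)^2\Big)^{1/2}\ge CAr^\nu(\sqrt M+t)\Big)\le e^{-t^2}.$$
*In particular, $\mu_0^\theta(N_Q(w)\ge t)\le C\exp(-ct^2A^{-2}r^{-2\nu})$.*

*Proof.* Subtract the mean of $w$, which does not affect $N_Q$, and pass to $w(r\,\cdot)/(Ar^\nu)$. This reduces the problem to unit squares and a field with spectral density $\lesssim|k|^{-2\alpha}$, whose Cameron–Martin norm dominates $c|\cdot|_\alpha$.

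Split a function as $g=g_0+g_1$, with frequencies in $\{|k|\le1\}$ and $\{|k|>1\}$ respectively. Since $n\ge3$, the Bramble–Hilbert lemma and Sobolev embedding [5] give
$$N_Q(g)\lesssim\|\nabla^ng_0\|_{L^2(Q)}+\|g_1\|_{C^1(Q)}.$$
For the random field, the first term has second moment $\lesssim\int_{|k|\le1}|k|^{2n-2\alpha}dk\lesssim1$. The second is controlled by (12).

For a Cameron–Martin function $h$, the same inequality and (12) give $\sum_QN_Q(h)^2\lesssim|h|_\alpha^2$. So the seminorm in the statement has mean $O(\sqrt M)$ and Lipschitz constant $O(1)$. Apply (G1). ∎

The last estimate uses a classical method for small ball probabilities, in which a multiscale expansion is combined with (G3); see for example [17].

**Proposition A.3.** *Let $\tau\ge1/B$, $0<\lambda\le B/\tau$ and $z=v/\delta$. Let $E$ be a fixed square, with $k=2$, or a fixed finite union of compact smooth arcs, with $k=1$. There are countably many events $\{|X_i|\le t_i\}$, with $X_i$ linear in $z$, which together imply*
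$$|z|+\lambda|\nabla z|\le A\lambda^\nu/4\quad\text{on }E,$$
*and whose probabilities have product at least $\exp(-C\lambda^{-k})$. The constant depends only on $E$, $B$ and $\alpha_\pm$.*

*Proof.* Take nested grids of half-open squares with sides $r_j=2^{-j}/\tau$, $j\ge0$. The set $E$ meets $O(r_j^{-k})$ squares of level $j$. Let $z_j$ be the $L^2$ projection of $z$ onto $\mathcal P$ on each square of level $j$, and put $z_{-1}=0$. Since $z\in C^1$, both $z_j$ and its piecewise gradient converge pointwise, to $z$ and $\nabla z$.

On each square of level $j$, expand $z_j-z_{j-1}$ in a fixed basis of $\mathcal P$, rescaled to that square. The coefficients are centred Gaussian with standard deviation $O(Ar_j^\nu)$. For $j=0$ this holds because $1/\delta=Ar_0^\nu$. For $j\ge1$ the coefficients are bounded by $CN_Q(z)$, where $Q$ is the parent square, and Proposition A.2 applies.

Fix $\sigma\in(1,\alpha_--1)$. On the squares meeting $E$, require every coefficient of level $j$ to have modulus at most
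$$c_0A\lambda^\nu\min(r_j/\lambda,\lambda/r_j)^\sigma.$$
Differentiation at level $j$ costs a factor $O(1/r_j)$. Since $\sigma>1$, summing over $j$ gives the required bound on $E$ when $c_0$ is small.

Minus the logarithm of the product of the probabilities is at most a constant times
$$\sum_{r_j>\lambda}r_j^{-k}\big(1+\log(r_j/\lambda)\big)+\sum_{r_j\le\lambda}r_j^{-k}\exp\big(-c(\lambda/r_j)^{2(\nu-\sigma)}\big)\lesssim\lambda^{-k}.\qquad∎$$
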